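\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks
\begin{document}

\title{A Soliton Law for Gradient Coding with Partial Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rateless codes let a distributed matrix-vector multiplication use almost all the work of partial stragglers, whereas gradient codes pay a redundancy that grows with the number of workers $N$. This paper locates the boundary between the two behaviors and determines the optimal overhead. As in block coordinate gradient coding, we charge one unit per partial derivative. A linear combination of $k$ partial derivatives costs $\kappa(k)$ units, where $\kappa$ is nondecreasing and concave. First, we prove a rank inequality that applies to every feedback-free scheme and every decoder. Then, we study the worst-case ratio of the runtime to that of a perfectly balanced computation. The optimal ratio is bounded in $N$ if and only if $\Sigma=\sum_{k\ge2}\kappa(k)/(k(k-1))$ is finite. For coverage costs, which include power laws and the cost of combining random sparse vectors, it converges to exactly $\Sigma$. Hence Luby's soliton distribution is optimal among all schemes for all these costs at once. We also find the order of the optimal ratio for every $N$. Finally, for i.i.d.\ bounded speeds with a known distribution, we determine the optimal runtime up to an absolute constant. With shifted-exponential cycle times it is $\Theta(\ln N/\ln\ln N)$ for additive costs, and it becomes $\Theta(1)$ as soon as $\kappa(k)=O(k/\ln k)$.
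\end{abstract}

\section{Introduction}

In each iteration of distributed gradient descent, a master collects results from $N$ workers. Some of them fail (\emph{full stragglers}) and others are only slow (\emph{partial stragglers}). A master that knew the speeds in advance would split the job in proportion to them, and no work would be wasted. A basic question of coded computation is how closely this ideal can be approached when the speeds are unknown.

The known answers depend sharply on the task. For matrix-vector multiplication, maximum distance separable (MDS) and rateless codes recover the result from almost any collection of partial results of the right total size \cite{Lee,Mallick,DasRam}. For general gradients, tolerating $s$ full stragglers multiplies the work by $s+1$ \cite{Tandon}, and even a random constant fraction of stragglers multiplies it by $\Theta(\ln N)$ \cite{WLS}. Partial work can be exploited through task ordering, multiple messages, or feedback \cite{Amiri,Ozfatura,RMG}. Wang, Cui, Li, Zou, and Xiong \cite{Wang} refined the unit of computation to a single partial derivative and gave each block of coordinates its own redundancy. They optimized the expected runtime and the completion probability within this family of codes. They also observed numerically that a design optimized for matrix-vector multiplication performs poorly for gradients. How well an arbitrary scheme can do, and what separates the two tasks, were left open.

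The per-coordinate accounting of \cite{Wang} reduces the difference to one quantity, the cost of a linear combination of $k$ outputs. This cost is $1$ for a precoded dense matrix and $k$ in \cite{Wang}. However, a combination of partial derivatives is a directional derivative, and it is often cheaper than its terms. Bartan and Pilanci \cite{Bartan} coded over directions in the black-box setting, where all directions cost the same (see also \cite{Soto}). Intermediate costs occur for sparse matrices and have motivated low-weight codes \cite{Sparse,DasRam,DRLB}. The weight bound of \cite{DRLB}, like the bound of \cite{Tandon}, counts how often each unknown must appear. Such counting says little about a sublinear cost, because a few heavy combinations supply many appearances cheaply.

This paper treats all concave costs $\kappa$ and all schemes in which the workers follow fixed lists of tasks. Its contributions are as follows.
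\begin{itemize}
\item We bound the expected rank of independent random prefixes of arbitrary lists of vectors (Lemma~\ref{lem:rank}). The bound assumes no symmetry or randomness of the supports and coefficients. It yields a converse for every cost and every speed distribution (Theorem~\ref{thm:def}).
\item We minimize the worst-case ratio of the runtime to the ideal runtime. For coverage costs, the optimum tends to
\begin{equation}\label{eq:Sigma}
\Sigma\triangleq\sum_{k=2}^{\infty}\frac{\kappa(k)}{k(k-1)}
\end{equation}
as $N\to\infty$. For every concave cost, the same formula is correct to within Euler's constant (Theorem~\ref{thm:soliton}). We also obtain the order of the optimum for each $N$ (Theorem~\ref{thm:finite}). In particular, if $\kappa(k)=O(k/\ln^{1+\epsilon}k)$, the factor $s+1$ of gradient coding can be replaced by a constant (Corollary~\ref{cor:storage}).
\item For i.i.d.\ speeds with a known distribution, which is the setting of \cite{Wang}, we give a formula for the optimal runtime that is tight up to an absolute constant (Theorem~\ref{thm:iid}). For the additive cost and shifted-exponential model of \cite{Wang}, it improves on every block coordinate gradient code by a factor of order $\ln\ln N$.
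\end{itemize}

Several ingredients are due to others. The weights $1/(k(k-1))$ and the peeling decoder are Luby's \cite{Luby}, and such codes were applied to stragglers in \cite{Mallick,Sparse}. Our constructions also use Poisson hypergraphs \cite{DN} and stopping sets \cite{Di}. The converse is an interpolation argument in the spirit of \cite{Montanari,BM,Mourrat}. Rank formulas are known for matrices with uniformly random supports \cite{Rank}, and Bar-Lev, Elishco, and Gabrys \cite{BEG} add Poisson unit vectors to such matrices to bound random access times. The new point in Lemma~\ref{lem:rank} is that the bound holds for arbitrary supports. To prove it, we optimize a separate unit-vector intensity for each coordinate and then apply Harris' inequality.

\noindent\emph{\textbf{Notation}}

We write $[N]=\{1,\dots,N\}$ and $H_n=\sum_{i=1}^n1/i$, with $H_0=0$. Euler's constant is $\gamma=0.577\ldots$, and $\mathbf e_l$ is the $l$-th unit vector. The \emph{weight} of a vector is its number of nonzero entries. An \emph{absolute} constant depends on no parameter of the model.

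\section{System Setting}\label{sec:setting}

A master has $M$ samples $\mathbf y_i$ and a model $\boldsymbol\theta\in\mathbb R^L$. It wants the exact gradient $\sum_{i\in[M]}\mathbf g_i$, where $\mathbf g_i=\nabla_{\boldsymbol\theta}\ell(\boldsymbol\theta;\mathbf y_i)$. The loss is general, so the $\mathbf g_i$ are treated as arbitrary vectors. Worker $n\in[N]$ has CPU cycle time $T_n\in(0,\infty]$ and speed $V_n=1/T_n$. As in \cite{Wang}, one partial derivative on one sample takes $b$ cycles, and communication and decoding times are ignored.

A \emph{query} is a pair $(i,\mathbf v)$ with $i\in[M]$ and $\mathbf 0\ne\mathbf v\in\mathbb R^L$. It returns $\mathbf v^{\rm T}\mathbf g_i$ and takes $b\kappa(k)$ cycles, where $k$ is the weight of the direction $\mathbf v$. The \emph{cost function} $\kappa$ is a nondecreasing concave sequence with $\kappa(0)=0$ and $\kappa(1)=1$, extended to real arguments by linear interpolation. The cost per term $\eta(w)\triangleq\kappa(w)/w$ is nonincreasing.

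For $\alpha\in[0,1]$, let
\[
\kappa_\alpha(k)\triangleq\sum_{j=0}^{k-1}(1-\alpha)^j,\qquad\text{so that}\quad\alpha\kappa_\alpha(k)=1-(1-\alpha)^k.
\]
We call $\kappa$ a \emph{coverage cost} if $\kappa(k)=\E[\kappa_A(k)]$ for some random variable $A\in[0,1]$.

\begin{Rem}[Scope of the Cost Model]
Suppose that each elementary operation is needed by each coordinate independently, with a probability that depends on the operation. Suppose also that a query performs every operation needed by its support once. Its normalized expected cost is then a coverage cost. This models forward-mode differentiation and precombined sparse features. The case $A=0$ is the additive cost of \cite{Wang}, and $A=1$ is the unit cost of \cite{Bartan}. Each power $k^\beta$ with $0<\beta<1$ is a coverage cost, since it is proportional to $\int_0^\infty(1-e^{-ky})y^{-1-\beta}dy$. Like the model of \cite{Wang}, ours does not describe reverse-mode differentiation, which produces a whole per-sample gradient at once.
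\end{Rem}

If $\kappa$ is not a coverage cost, we define $A$ by letting $1/A\in\{1,2,\dots,\infty\}$ satisfy $\Pr[1/A\ge k]=\kappa(k)-\kappa(k-1)$. Then $\kappa(k)=\E[\min\{k,1/A\}]$. In both cases,
\begin{equation}\label{eq:sandwich}
\E[\kappa_A(k)]\le\kappa(k)\le\E[\min\{k,1/A\}],\qquad k=0,1,\dots.
\end{equation}
Define
\[
Y\triangleq1+\ln(1/A)\in[1,\infty],\qquad\Phi(x)\triangleq\E[\min\{x,Y\}],\qquad\Sigma_d\triangleq\sum_{k=2}^d\frac{\kappa(k)}{k(k-1)}.
\]
The function $\Phi$ is nondecreasing and concave, with $\Phi(0)=0$ and $\Phi(1)=1$.

\begin{Lem}[Properties of the Cost]\label{lem:cost}
(i) $\frac16\Phi(x)\le\int_0^x\eta(e^y)dy\le\Phi(x)$ for $x\ge0$.
(ii) $\Sigma_d\le2\Phi(\ln d)$.
(iii) $\Sigma-\gamma\le\E[Y]\le\Sigma$, and $\E[Y]=\Sigma$ for coverage costs.
\end{Lem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\section{Directional Gradient Coding}\label{sec:coding}

A \emph{scheme} gives each worker a finite list of queries, fixed before the speeds are realized. The worker processes its list in order and may send any functions of the results obtained so far. We measure work in units of $MLb/N$ cycles, which is one worker's load without coding, and scale time by the same factor. The \emph{position} $\pi_q$ of a query $q$ is the work in its list up to and including $q$. Worker $n$ has completed $q$ at time $t$ if and only if $tV_n\ge\pi_q$.

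Let $r_i(t)$ be the rank of the directions completed on sample $i$ by time $t$. Define the \emph{deficiency} and the \emph{overall runtime} by
\[
D(t)\triangleq\frac1{ML}\sum_{i\in[M]}\big(L-r_i(t)\big)\in[0,1],\qquad\tau\triangleq\min\{t:D(t)=0\},
\]
with $\min\emptyset=\infty$. No decoder can finish before $\tau$. Indeed, if $r_i(t)<L$, we can add to $\mathbf g_i$ a nonzero vector orthogonal to its completed directions. This changes the gradient but none of the results. At least $ML$ queries are needed, so
\[
\tau\ge\tau_{\rm id}\triangleq N\Big/\sum_{n\in[N]}V_n.
\]
The right side is the runtime of a perfectly balanced computation. The codes in \cite{Tandon,WLS,Amiri,Ozfatura,Wang} can be viewed as schemes that use only directions of weight one.

Our lower bounds hold for all schemes. Our constructions have the following simple form.

\textbf{Sample Allocation Phase}: Every worker stores the data set, as in the closed-form solutions of \cite{Wang}. Corollary~\ref{cor:storage} treats smaller storage.

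\textbf{Collaborative Training Phase}: Each worker has a list of \emph{rows}, which are nonempty sets $\mathcal S\subseteq[L]$. For each row it evaluates the direction $\sum_{l\in\mathcal S}\mathbf e_l$ on its samples and sends the sum of the results. The master \emph{peels}: whenever a received row has exactly one unknown coordinate, it finds that coordinate by subtraction.

\begin{Rem}[Motivation of Diversifying Weights]
The following picture is only a guide. Suppose that a fraction $e^{-y}$ of the coordinates is still missing. Rows of weight about $e^y$ are the heaviest that are likely to contain only one of them. Covering all coordinates once with such rows costs $\eta(e^y)$ and removes a constant fraction of the missing ones. The total cost is then about $\int\eta(e^y)dy$, which may converge even though the average weight diverges.
\end{Rem}

We evaluate schemes in two ways. Section~\ref{sec:worst} allows arbitrary speeds. Section~\ref{sec:iid} assumes i.i.d.\ speeds and uses the two metrics of \cite{Wang}. When the speeds are i.i.d.\ copies of $V$, we define
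\[
\Lambda(u)\triangleq-\ln\Pr[V<u]\in[0,\infty],\qquad C(x)\triangleq\int_0^\infty\min\{x,\Lambda(u)\}du.
\]
The function $\Lambda$ is nonincreasing. For $x\ge1$ we have $C(x)\ge\int_0^\infty(1-e^{-\Lambda(u)})du=\E[V]$.

\section{Worst-Case Overhead Minimization}\label{sec:worst}

We state the problem, derive a converse, and then match it with a construction.

\subsection{Problem Formulation}

The \emph{overhead} of a scheme is the supremum of $\tau/\tau_{\rm id}$ over all nonzero speed vectors. It is a cost-weighted analogue of the $Q/\Delta$ metric of \cite{DasRam}.

\begin{Prob}[Worst-Case Overhead Minimization]\label{prob:worst}
Find $R_N$, the infimum of the overhead over all $M$, all $L$, and all schemes for $N$ workers.
\end{Prob}

\subsection{Lower Bound}

All of our converse results come from one inequality.

\begin{Lem}[Rank Inequality]\label{lem:rank}
Take finitely many finite lists of nonzero vectors in $\mathbb R^L$, and keep an independent random prefix of each list. Suppose that entry $q$ has weight $w_q$ and is discarded with probability $e^{-\Lambda_q}$, where $\Lambda_q\in[0,\infty]$. Let $\mathcal W$ be the span of the kept vectors. For every $\alpha\in(0,1]$ and $y=1+\ln(1/\alpha)$,
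\begin{equation}\label{eq:rank}
\E[L-\dim\mathcal W]\ge\alpha\Big(Ly-\sum_q\kappa_\alpha(w_q)\min\{\Lambda_q,y\}\Big).
\end{equation}
\end{Lem}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

At $\alpha=1$, \eqref{eq:rank} counts equations. For small $\alpha$ it counts appearances of coordinates. The intermediate values control the whole weight distribution. The soliton distribution appears because
\begin{equation}\label{eq:identity}
\sum_{k=2}^\infty\frac{\kappa_\alpha(k)}{k(k-1)}=1+\ln\frac1\alpha\qquad\text{for every }\alpha.
\end{equation}
Thus, if the $\Lambda_q$ are small and those of weight $k\ge2$ sum to $L/(k(k-1))$, all the constraints in \eqref{eq:rank} are asymptotically tight at once.

\begin{Thm}[Deficiency Bound]\label{thm:def}
Let the speeds be i.i.d. For every scheme, every $t>0$, and every $x\ge1$,
\[
\Pr[\tau>t]\ge\E[D(t)]\ge e^{1-x}\big(\Phi(x)-tC(x)\big).
\]
\end{Thm}
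\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\subsection{Optimal Solution}

We use a Poisson variant of Luby's robust soliton code. Fix $0<\epsilon\le1$ and $X\ge1$. Let $a_0=\lceil3\epsilon^{-2}(X+\ln(6/\epsilon^2))\rceil$, and let $d\ge a_0$ be an integer. Each set $\mathcal S\subseteq[d]$ of size $k\ge1$ appears as a row an independent Poisson number of times, with mean
\begin{equation}\label{eq:omega}
\omega_k\triangleq e(X+3)\,a_0^{1-k}\Big(1-\frac1{a_0}\Big)^{d-k}+
\begin{cases}\epsilon,&k=1,\\[1mm] \dfrac{d}{k(k-1)\binom dk},&k\ge2.\end{cases}
\end{equation}

\begin{Lem}[Poisson Soliton Code]\label{lem:LT}
Peeling recovers all $d$ coordinates with probability at least $1-e^{-X}$. The expected number of rows is at most $(1+\epsilon)d+e(X+3)a_0$. The expected sum of their costs is at most $d\bar c$, where
\[
\bar c\triangleq\Sigma_d+\epsilon+e(X+3)\,\eta(d/a_0).
\]
\end{Lem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

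We take $X$ large enough that one realization decodes under every pattern of worker progress. Together with Theorem~\ref{thm:def}, this gives the main result.

\begin{Thm}[Soliton Law]\label{thm:soliton}
For every coverage cost,
\[
\lim_{N\to\infty}R_N=\sup_NR_N=\sum_{k=2}^\infty\frac{\kappa(k)}{k(k-1)}=1+\E\Big[\ln\frac1A\Big].
\]
For every cost function, $\Sigma-\gamma\le\liminf_NR_N\le\sup_NR_N\le\Sigma$. In particular, $R_N$ is bounded if and only if $\sum_k\kappa(k)/k^2<\infty$.

Suppose that $\Sigma<\infty$. For all $N$, $M$, and $\epsilon>0$, and all sufficiently large $L$, there is a deterministic scheme of the form in Section~\ref{sec:coding} with overhead at most $\Sigma+\epsilon$. Its decoder uses at most $(1+\epsilon)L$ received numbers.
\end{Thm}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

The scheme decodes once the total work reaches a threshold, so its guarantee also covers speeds that vary in time. If $\kappa(k)=O(k^\beta)$ with $\beta<1$, the construction needs only $L$ polynomial in $N/\epsilon$. For nearly additive costs it may need $L$ exponential in $N$.

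\begin{Thm}[Optimal Overhead for Each $N$]\label{thm:finite}
There is an absolute constant $c$ such that $\Phi(N)/128\le R_N\le c\,\Phi(N)$ for all $N$ and all cost functions. Equivalently, $R_N=\Theta\big(\int_1^{e^N}\kappa(w)w^{-2}dw\big)$ with absolute constants.
\end{Thm}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

For the additive cost this gives $R_N=\Theta(N)$, in agreement with the bound for uncoded schedules in \cite{DasRam}. Next, we split the workers into groups, as in fractional repetition \cite{Tandon}, to reduce storage.

\begin{Cor}[Limited Storage]\label{cor:storage}
Let $\Sigma<\infty$ and $\epsilon>0$. Suppose that $r$ divides $N$, that $N/r$ divides $M$, and that $L$ is sufficiently large. There is a scheme in which each worker stores $rM/N$ samples, with the following properties.
\begin{itemize}
\item[(i)] For $s<r$, it tolerates any $s$ full stragglers when each worker does at most $(\Sigma+\epsilon)r/(r-s)$ units of work.
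\item[(ii)] If $N\to\infty$ and $r/\ln N\to\infty$, then $\Pr[\tau\le(\Sigma+\epsilon)/\E[V]]\to1$ for i.i.d.\ speeds from any fixed distribution with $0<\E[V]<\infty$.
\end{itemize}
For coverage costs, no constant smaller than $\Sigma$ can replace $\Sigma+\epsilon$ in (ii) for all distributions, even if storage is unlimited and the distribution is known.
\end{Cor}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

\section{Runtime Minimization under a Known Distribution}\label{sec:iid}

A known speed distribution tells the designer which positions in a list are reliable. This section determines how much that knowledge is worth.

\subsection{Problem Formulation}

\begin{Prob}[Runtime Minimization]\label{prob:iid}
Let the speeds be i.i.d.\ with a known distribution. Over all schemes, find the smallest $t$ for which the completion probability $\Pr[\tau\le t]$ can be close to one, and find the smallest $\E[\tau]$.
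\end{Prob}

Problem~\ref{prob:iid} has the objectives of \cite[Problems 1 and 7]{Wang}, without the restriction to one family of codes.

\subsection{Order-Optimal Solution}

Define
\[
\Psi_N\triangleq\max_{1\le x\le\ln N}\frac{\Phi(x)}{C(x)}.
\]
The numerator depends only on the cost, and the denominator only on the speeds.

\begin{Thm}[Optimal Runtime]\label{thm:iid}
There are absolute constants $c$ and $N_0$ such that the following holds for every cost function. Let $N\ge N_0$, $0<\E[V]<\infty$, and $V\le N^{1/8}\E[V]$ almost surely.
\begin{itemize}
\item[(i)] Every scheme has $\Pr[\tau\le\Psi_N/8]\le\exp(-2N^{1/4})$.
\item[(ii)] If $L\ge N^2$, some scheme of the form in Section~\ref{sec:coding} has $\Pr[\tau\le c\Psi_N]\ge1-N^{-4}$.
\item[(iii)] Fix a distribution with $V$ bounded and $\E[1/V]<\infty$. For all large $N$ and $L\ge N^2$, the optimal expected runtime lies between $\Psi_N/9$ and $2c\Psi_N$.
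\end{itemize}
\end{Thm}
\begin{IEEEproof}See Appendix G.\end{IEEEproof}

The construction in (ii) differs from that of Theorem~\ref{thm:soliton}. It consists of passes, each of which partitions the coordinates into rows of one weight. The weights are matched to the reliability of the positions, and heavy rows are generally computed early.

\section{Examples and Comparisons}

This section evaluates the formulas. Let $T_n$ be shifted-exponential with rate $\mu$ and shift $t_0>0$, as in \cite{Wang}. Then $\Lambda(u)=\mu(1/u-t_0)$ for $u\le1/t_0$, and
\[
C(x)=\int_0^x\frac{dy}{t_0+y/\mu}=\mu\ln\Big(1+\frac{x}{\mu t_0}\Big).
\]
For fixed $\mu$ and $t_0$, Lemma~\ref{lem:cost} and Theorems~\ref{thm:soliton}--\ref{thm:iid} give the following values as $N\to\infty$.
\begin{center}
\begin{tabular}{lll}
\hline
Cost $\kappa(k)$ & Optimal overhead $R_N$ & Optimal $\E[\tau]$\\
\hline
$k$ & $\Theta(N)$ & $\Theta(\ln N/\ln\ln N)$\\
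$\Theta(k/\ln k)$ & $\Theta(\ln N)$ & $\Theta(1)$\\
$\kappa_\alpha(k)$, fixed $\alpha>0$ & $\to1+\ln(1/\alpha)$ & $\Theta(1)$\\
$\sqrt k$ & $\to2.18\ldots$ & $\Theta(1)$\\
$1$ & $1$ & $\Theta(1)$\\
\hline
\end{tabular}
\end{center}

To compare with block coordinate gradient coding, let $t_n=t_0+(H_N-H_{N-n})/\mu$ for $n\in[N]$. By \cite[Theorem 2 and Appendix E]{Wang}, every such code has expected runtime at least
\[
\bigg(\sum_{n=1}^{N-1}\frac1{n(n+1)t_{N+1-n}}+\frac1{Nt_1}\bigg)^{-1}=(1+o(1))\frac{\ln N}{\mu}.
\]
The equality holds because $t_{N+1-n}\sim(\ln N)/\mu$ uniformly for $n\le\ln^2N$, while the other terms sum to $O(1/\ln^2N)$. The right side is also the asymptotic runtime without any coding. Hence the first line of the table is an unbounded improvement within the cost model of \cite{Wang}.

The third line also applies to sparse matrix-vector multiplication. Let the matrix entries be nonzero independently with probability $\alpha$, and charge each combination of rows the expected size of the union of their supports. At $\alpha=0.01$, a dense MDS code has overhead close to $100$, and replication has overhead $\Theta(N)$. The optimum tends to $1+\ln100\approx5.61$.

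\section{Conclusion}

Whether gradient coding can use the work of partial stragglers at bounded overhead is decided by the convergence of $\sum_k\kappa(k)/k^2$. For coverage costs, the optimal overhead tends to the mean cost under the soliton distribution. For a known speed distribution, the optimal runtime has order $\Psi_N$. The absolute constants in Theorems~\ref{thm:finite} and~\ref{thm:iid} are large and have not been optimized. We have not determined the exact constant for an individual distribution, or closed the additive gap $\gamma$ for costs outside the coverage class.

\section*{Appendix A: Proof of Lemma~\ref{lem:cost}}

(i) The upper bound in \eqref{eq:sandwich} extends to real arguments because its right side is concave. For real $w\ge1$, use $\kappa(w)\ge\kappa(\lfloor w\rfloor)$, $\lfloor w\rfloor\ge w/2$, and $1-(1-\alpha)^k\ge(1-1/e)\min\{1,k\alpha\}$. We obtain
\[
\frac{1-1/e}{2}\,\E[\min\{1,e^{-y}/A\}]\le\eta(e^y)\le\E[\min\{1,e^{-y}/A\}].
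\]
The integral $\int_0^x\min\{1,e^{-y}/A\}dy$ equals $x$ if $x\le Y-1$, and $Y-e^{Y-1-x}$ otherwise. It therefore lies between $(1-1/e)\min\{x,Y\}$ and $\min\{x,Y\}$. Since $(1-1/e)^2/2>1/6$, (i) follows.

(ii) For $k\ge2$, we have $\eta(k)/(k-1)\le2\int_{k-1}^k\eta(w)w^{-1}dw$. Sum over $k$ and apply (i).

(iii) The series $\sum_{k\ge2}z^k/(k(k-1))=z+(1-z)\ln(1-z)$ at $z=1-\alpha$ gives \eqref{eq:identity}. Both sides of \eqref{eq:identity} are infinite at $\alpha=0$. Averaging over $A$ settles coverage costs. For the other costs, use $\sum_{k\ge2}\min\{k,K\}/(k(k-1))=1+H_{K-1}$ and $0\le H_{K-1}-\ln K\le\gamma$ for integers $K\ge1$.

\section*{Appendix B: Proof of Lemma~\ref{lem:rank}}

By continuity, we may assume that all $\Lambda_q$ are finite. We use Harris' inequality \cite{Harris}: for increasing events determined by independent Bernoulli variables, the probability of their intersection is at least the product of their probabilities.

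\emph{Step 1: Interpolation.} Let $\Lambda_{n,1}\ge\Lambda_{n,2}\ge\cdots$ be the values along list $n$, followed by a zero. Give the prefix of length $j$ the rate $\mu_{n,j}=\Lambda_{n,j}-\Lambda_{n,j+1}\ge0$. The rates of the prefixes containing an entry $q$ sum to $\Lambda_q$.

Let $\rho\in[0,1]$ and $\mathbf h\in[0,\infty)^L$. Select each prefix with probability $1-e^{-\rho\mu_{n,j}}$ and each $\mathbf e_l$ with probability $1-e^{-h_l}$, all independently. Now let $\mathcal W$ denote the span of everything selected, and put $F(\rho,\mathbf h)=\E[L-\dim\mathcal W]$. The union of the selected prefixes of a list is a prefix, and it omits $q$ with probability $e^{-\rho\Lambda_q}$. Hence $F(1,\mathbf 0)$ is the left side of \eqref{eq:rank}, and
\begin{equation}\label{eq:present}
\Pr[q\notin\mathcal W]\le e^{-\rho\Lambda_q}.
\end{equation}

The function $F$ is multilinear in the selection probabilities. Consider an item selected with probability $1-e^{-z}$, and let $G$ be the increase in dimension when it is added to $\mathcal W$. If the item is already selected, then $G=0$. So $-\partial_zF=e^{-z}\E[G\mid\text{not selected}]=\E[G]$. For a prefix, $G$ is at most the number of its entries outside $\mathcal W$. Therefore
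\begin{equation}\label{eq:derivatives}
-\partial_{h_l}F=\Pr[\mathbf e_l\notin\mathcal W],\qquad-\partial_\rho F\le\sum_q\Lambda_q\Pr[q\notin\mathcal W].
\end{equation}

\emph{Step 2: Optimizing the unit vectors.} Define
\[
J(\rho)\triangleq\min_{\mathbf h\ge\mathbf 0}\Big(F(\rho,\mathbf h)+\alpha\sum_{l\in[L]}h_l\Big).
\]
The minimum is attained because $F$ is continuous and bounded. We have
\begin{equation}\label{eq:ends}
J(0)=L\min_{h\ge0}(e^{-h}+\alpha h)=L\alpha y,\qquad J(1)\le F(1,\mathbf 0).
\end{equation}
At a minimizer $\mathbf h^*$, increasing $h_l$ cannot decrease the objective. By \eqref{eq:derivatives}, this gives $\Pr[\mathbf e_l\notin\mathcal W]\le\alpha$ for every $l$. The events $\{\mathbf e_l\in\mathcal W\}$ are increasing, and $q\in\mathcal W$ if they hold for all $l$ in the support of $q$. By Harris' inequality, at $\mathbf h^*$,
\begin{equation}\label{eq:harris}
\Pr[q\notin\mathcal W]\le\beta_q\triangleq1-(1-\alpha)^{w_q}=\alpha\kappa_\alpha(w_q).
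\end{equation}

\emph{Step 3: Integration.} Since $|\partial_\rho F|\le\sum_q\Lambda_q$, the function $J$ is Lipschitz. Let $\rho\in(0,1)$ be a point where $J$ is differentiable, with minimizer $\mathbf h^*$. The function $F(\cdot,\mathbf h^*)+\alpha\sum_lh_l^*$ lies above $J$ and touches it at $\rho$. Hence $J'(\rho)=\partial_\rho F(\rho,\mathbf h^*)$. By \eqref{eq:present}, \eqref{eq:derivatives}, and \eqref{eq:harris},
\[
J(0)-J(1)\le\sum_q\int_0^{\Lambda_q}\min\{\beta_q,e^{-z}\}dz\le\sum_q\beta_q\min\{\Lambda_q,1+\ln(1/\beta_q)\}.
\]
Finally, $\beta_q\ge\alpha$ implies $1+\ln(1/\beta_q)\le y$. Together with \eqref{eq:ends}, this proves \eqref{eq:rank}.

\section*{Appendix C: Proof of Theorem~\ref{thm:def}}

The first inequality holds because $D(t)\le1$, and $D(t)=0$ when $\tau\le t$.

Fix a sample. The queries completed on it form independent prefixes of the workers' sublists for that sample, with $\Lambda_q=\Lambda(\pi_q/t)$. Let $\alpha\in[e^{1-x},1]$, so that $1+\ln(1/\alpha)\le x$. Applying Lemma~\ref{lem:rank} to every sample and summing gives
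\[
e^{x-1}\E[D(t)]\ge\frac{\E[D(t)]}{\alpha}\ge1+\ln\frac1\alpha-\frac1{ML}\sum_q\kappa_\alpha(w_q)\min\{\Lambda_q,x\}.
\]
Substitute $\alpha=\max\{A,e^{1-x}\}$ and average over $A$. Then $1+\ln(1/\alpha)=\min\{x,Y\}$ and $\kappa_\alpha\le\kappa_A$. By \eqref{eq:sandwich},
\[
e^{x-1}\E[D(t)]\ge\Phi(x)-\frac1{ML}\sum_q\kappa(w_q)\min\{\Lambda(\pi_q/t),x\}.
\]
Associate with $q$ the interval of length $N\kappa(w_q)/(MLt)$ whose right endpoint is $\pi_q/t$. The intervals of one worker do not overlap, and $\Lambda$ is nonincreasing. Each worker thus contributes at most $(MLt/N)C(x)$ to the last sum, which proves the theorem.

\section*{Appendix D: Proof of Lemma~\ref{lem:LT}}

The first term of \eqref{eq:omega} describes a Poisson number of sets, with mean $e(X+3)a_0$, each containing every coordinate independently with probability $1/a_0$. By concavity, such a set has expected cost at most $\kappa(d/a_0)$. The second term gives, in expectation, $\epsilon d$ rows of weight one and $d/(k(k-1))$ rows of weight $k$ for $2\le k\le d$. The bounds on the count and the cost follow.

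Let $\mathcal U\subseteq[d]$ have size $a\ge1$, and let $l\in\mathcal U$. Let $\lambda_a$ be the expected number of rows $\mathcal S$ with $\mathcal S\cap\mathcal U=\{l\}$. For $k\ge2$, the beta integral gives
\[
\frac{d}{k(k-1)\binom dk}=\int_0^1z^{k-2}(1-z)^{d-k}dz.
\]
The contribution of these terms to $\lambda_a$ is
\[
\int_0^1\frac{(1-z)^{a-1}-(1-z)^{d-1}}{z}dz=H_{d-1}-H_{a-1}\ge\ln\frac da.
\]
Thus $\lambda_a=H_{d-1}-H_{a-1}+\epsilon+e(X+3)(1-1/a_0)^{a-1}$, which decreases with $a$. It follows that $de^{-\lambda_a}\le ae^{-\delta_a}$, where $\delta_a=X+3$ for $a\le a_0$ and $\delta_a=\epsilon$ otherwise.

If peeling stops with unknown set $\mathcal U$, two events occur. First, no row meets $\mathcal U$ exactly once, which has probability $e^{-a\lambda_a}$. Second, the $d-a$ coordinates outside $\mathcal U$ lie in distinct present sets that are disjoint from $\mathcal U$, namely the rows that decoded them. For one coordinate, such a set is present with probability $1-e^{-\lambda_{a+1}}\le1-e^{-\lambda_a}$.

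The van den Berg--Kesten inequality \cite{BK} states that increasing events of independent Bernoulli variables occur with pairwise disjoint witnesses with probability at most the product of their probabilities. So the second event has probability at most $(1-e^{-\lambda_a})^{d-a}$. The two events depend on disjoint families of sets and are independent. Hence peeling stops with exactly $a$ unknowns with probability at most
\[
\binom da e^{-a\lambda_a}(1-e^{-\lambda_a})^{d-a}\le\Pr[\mathrm{Bin}(d,e^{-\lambda_a})\ge a]\le\exp\big(-a(\delta_a-1+e^{-\delta_a})\big),
\]
by the Chernoff bound. Since $\epsilon-1+e^{-\epsilon}\ge\epsilon^2/3$, the failure probability is at most
\[
\sum_{a\ge1}e^{-a(X+2)}+\sum_{a>a_0}e^{-\epsilon^2a/3}\le\frac{e^{-X}}2+\frac3{\epsilon^2}e^{-\epsilon^2a_0/3}\le e^{-X}.
\]

\section*{Appendix E: Proof of Theorems~\ref{thm:soliton} and~\ref{thm:finite}}

\emph{Lower bounds.} Take a scheme with finite overhead $R$, and let $0<\epsilon<1$. Let each speed independently be $1$ with probability $\epsilon$ and $0$ otherwise. Then $C(x)\le-\ln(1-\epsilon)\le\epsilon/(1-\epsilon)$. By the Chernoff bound, $\sum_nV_n\ge(1-\epsilon)\epsilon N$ with probability at least $1-e^{-\epsilon^3N/2}$. On this event, $\tau\le R/((1-\epsilon)\epsilon)$. Applying Theorem~\ref{thm:def} at this time gives
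\begin{equation}\label{eq:lower}
R_N\ge(1-\epsilon)^2\big(\Phi(x)-e^{x-1-\epsilon^3N/2}\big),\qquad x\ge1.
\end{equation}
Let $N\to\infty$, then $x\to\infty$, and then $\epsilon\to0$. This yields $\liminf_NR_N\ge\E[Y]$. With Lemma~\ref{lem:cost}(iii), the lower bounds of Theorem~\ref{thm:soliton} follow.

For $N\ge16$, take $\epsilon=1/2$ and $x=N/16$ in \eqref{eq:lower}. Since $\Phi(x)\ge1$ and $\Phi$ is concave, $R_N\ge\Phi(N/16)/8\ge\Phi(N)/128$. For $N<16$, use $R_N\ge1\ge\Phi(N)/16$.

\emph{Construction.} Fix $0<\epsilon\le1$. Put $m=\lceil N/\epsilon\rceil$ and $X=\ln(4mN2^{m+N}/\epsilon)$, and let $d\ge a_0$. Divide each worker's list into $m$ consecutive \emph{slots}, and index all slots by $\mathbb Z_{mN}$. A \emph{pattern} is a set of exactly $m$ slots that consists of a prefix from each worker. There are at most $2^{m+N}$ patterns.

Draw independent \emph{packets} $\mathcal P_j$, $j\in\mathbb Z_{mN}$, each a Poisson family of rows with means $\omega_k/m$. Any $m$ of them together form the code of Lemma~\ref{lem:LT}. Consider the following events.
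\begin{itemize}
\item[(a)] For every cyclic shift of every pattern, the packets with those indices peel completely. By a union bound, this fails with probability at most $\epsilon/4$.
\item[(b)] The total cost of all packets is at most $(1+\epsilon)Nd\bar c$. By Markov's inequality, this fails with probability at most $1/(1+\epsilon)\le1-\epsilon/2$.
\item[(c)] There are at most $(1+2\epsilon)Nd$ rows in total. The count is Poisson, so by Chebyshev's inequality this fails with probability less than $\epsilon/4$ when $d$ is large.
\end{itemize}
Fix packets satisfying (a) and (b), and also (c) when $d$ is large.

First let $L=mNd$, and split the coordinates into blocks of length $d$ indexed by $g\in\mathbb Z_{mN}$. Slot $j$ applies packet $\mathcal P_{j+g}$ to block $g$, for every $g$. Each slot contains every packet once. By (b), its work is at most $\sigma=(1+\epsilon)\bar cN/m$.

By time $t$, worker $n$ has finished at least $\min\{m,\lfloor tV_n/\sigma\rfloor\}$ slots. If $t\sum_nV_n\ge(m+N)\sigma$, these numbers sum to at least $m$. The finished slots then contain a pattern, and by (a) every block is decoded. Hence
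\begin{equation}\label{eq:upper}
\tau/\tau_{\rm id}\le(m+N)\sigma/N\le(1+\epsilon)^2\bar c.
\end{equation}
Under (c), a pattern holds at most $(1+2\epsilon)L$ rows. For larger $L$, pad with zero coordinates to a multiple of $mNd$, and merge copies of the construction slot by slot. The relative loss from padding vanishes as $L\to\infty$.

\emph{Choice of parameters.} If $\Sigma<\infty$, then $\eta(w)\to0$, so $\bar c\to\Sigma+\epsilon$ as $d\to\infty$. Since $\epsilon$ is arbitrary, \eqref{eq:upper} completes the proof of Theorem~\ref{thm:soliton}.

For Theorem~\ref{thm:finite}, take $\epsilon=1$ and $d=3^Na_0$. Then $X$ and $\ln d$ are both $O(N)$. Lemma~\ref{lem:cost} gives $\Sigma_d\le2\Phi(\ln d)=O(\Phi(N))$ and $\eta(3^N)\le\eta(e^N)\le\Phi(N)/N$. Thus $\bar c=O(\Phi(N))$ with an absolute constant.

\section*{Appendix F: Proof of Corollary~\ref{cor:storage}}

Split the workers into groups of size $r$, and split the samples equally among the groups. Each group $\mathcal G$ runs the scheme of Theorem~\ref{thm:soliton} with overhead at most $\Sigma+\epsilon/2$. It finishes by time $(\Sigma+\epsilon/2)r/\sum_{n\in\mathcal G}V_n$.

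For (i), give the stragglers speed $0$ and the other workers speed $1$. Every group then finishes by time $(\Sigma+\epsilon)r/(r-s)$, so queries at later positions are never needed.

For (ii), fix $\delta>0$. Since $V\ge0$, the Chernoff bound shows that the mean speed of a group falls below $(1-\delta)\E[V]$ with probability $e^{-\Omega(r)}$. Choose $\delta$ small and take a union bound over the groups.

For the last claim, let $V$ be Bernoulli with mean $p$. Suppose that a sequence of schemes has $\Pr[\tau\le R/p]\to1$. Theorem~\ref{thm:def} gives $\Phi(x)\le(R/p)C(x)\le R/(1-p)$ for every $x\ge1$. Hence $R\ge(1-p)\Sigma$, which fails for $R<\Sigma$ and small $p$.

\section*{Appendix G: Proof of Theorem~\ref{thm:iid}}

Write $v_{\max}=N^{1/8}\E[V]$.

\subsection*{Proof of (i)}

Let $x^*$ attain $\Psi_N$, and put $x=\max\{1,x^*/4\}\le\frac14\ln N$ and $t=\Psi_N/8$. Concavity of $\Phi$ and monotonicity of $C$ give $\Phi(x)/C(x)\ge\Psi_N/4=2t$. By Theorem~\ref{thm:def},
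\[
\E[D(t)]\ge e^{-x}tC(x)\ge N^{-1/4}t\,\E[V].
\]
A worker completes at most $tv_{\max}ML/N$ queries by time $t$. Changing its speed thus changes $D(t)$ by at most $\delta=tv_{\max}/N$. McDiarmid's inequality \cite{McD} bounds the probability of a downward deviation of size $z$ by $\exp(-2z^2/(N\delta^2))$. With $z=\E[D(t)]$, it gives $\Pr[D(t)=0]\le\exp(-2N^{1/4})$.

\subsection*{Proof of (ii)}

\emph{Step 1: Empirical speeds.} Define
\[
\tilde\Lambda(u)\triangleq-\ln\min\{1,\Pr[V<u]+N^{-1/3}\},\qquad\tilde C(x)\triangleq\int_0^\infty\min\{x,\tilde\Lambda(u)\}du.
\]
The function $\tilde\Lambda$ is bounded, nonincreasing, and zero beyond $v_{\max}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that an empirical distribution function of $N$ samples has uniform error greater than $z$ with probability at most $2e^{-2Nz^2}$. So, with probability at least $1-2e^{-2N^{1/3}}$,
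\begin{equation}\label{eq:empirical}
|\{n:V_n<u\}|\le Ne^{-\tilde\Lambda(u)}\qquad\text{for all }u>0.
\end{equation}
Let $1\le x\le\ln N$ and $\lambda=\frac16\min\{x,\Lambda(u)\}$. Then $\Pr[V<u]+N^{-1/3}\le e^{-\lambda}(1+N^{-1/6})$, so $\min\{x,\tilde\Lambda(u)\}\ge\lambda-N^{-1/6}$. Integrate over $(0,v_{\max}]$ and use $C(x)\ge\E[V]$. For $N\ge N_0$ we obtain
\begin{equation}\label{eq:Ctilde}
\tilde C(x)\ge\big(\tfrac16-N^{-1/24}\big)C(x)\ge C(x)/7.
\end{equation}

\emph{Step 2: A decoding criterion.} Choose $d\in[N^2,2N^2)$ such that $d/N$ is a power of two, and put $Z=\ln(ed)\le8\ln N$. Padding $L$ to a multiple of $d$ multiplies the runtime by at most $3$, so assume that $d$ divides $L$. We use the same code on every block of $d$ coordinates.

Let $K\le N$ be a power of two. A \emph{pass} of weight $K$ is a uniformly random partition of $[d]$ into rows of size $K$, dealt uniformly at random to the workers in equal numbers. It takes work $\eta(K)$ at each worker. We use independent passes. Pass $j$ has a weight $w_j$ and a \emph{level} $\nu_j>0$. Its rows are called \emph{live} if their worker has speed at least $\nu_j$. Suppose that
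\begin{equation}\label{eq:criterion}
\sum_{j:\,w_j\le e^{z/8}}\min\{\tilde\Lambda(\nu_j),z\}\ge64z\qquad\text{for all }z\in[1,Z].
\end{equation}
We claim that, for any speeds satisfying \eqref{eq:empirical}, peeling the live rows fails with probability at most $e^{-3}d^{-2}$.

If peeling fails, some nonempty $\mathcal U\subseteq[d]$ is met exactly once by no live row. Fix $\mathcal U$ of size $a$, and let $z=\ln(ed/a)\in[1,Z]$. Consider a pass with weight $K=w_j\le e^{z/8}$, and put $\lambda=\frac18\min\{\tilde\Lambda(\nu_j),z\}$.

Place the elements of $\mathcal U$ into the rows one at a time, and let $Q$ count those that land in an already occupied row. Each does so with conditional probability at most $\beta$, where $\beta=0$ if $K=1$ and $\beta=Ka/d$ otherwise. Indeed, if $K\ge2$, then $z\ge8\ln2$ and
\[
\beta e^{2\lambda}\le e^{z/8}e^{1-z}e^{z/4}\le e/32<1/4.
\]
In particular $Ka\le d$, so after $i<a$ placements the probability is at most $(K-1)i/(d-i)\le Ki/d$.

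At least $a-2Q$ rows meet $\mathcal U$ exactly once. By \eqref{eq:empirical}, at most a fraction $e^{-\lambda}$ of the rows are not live, and the rows are dealt uniformly. Hence the probability that no live row of this pass meets $\mathcal U$ exactly once is at most
\[
\E[e^{-\lambda(a-2Q)}]\le e^{-\lambda a}\big(1+\beta(e^{2\lambda}-1)\big)^a\le\exp(-\lambda a+2\lambda a\beta e^{2\lambda})\le e^{-\lambda a/2}.
\]
Multiplying over the passes in \eqref{eq:criterion} gives at most $e^{-4az}$. There are at most $e^{az}$ sets of size $a$, and $az=a\ln(ed/a)\ge\ln(ed)$. Summing over $a$ gives at most $d(ed)^{-3}$, which proves the claim.

\emph{Step 3: Choice of weights.} Let $K_0=1$ and $\eta_i=\eta(K_i)$. Let $K_{i+1}$ be the smallest power of two with $\eta(K_{i+1})\le\eta_i/2$, or $\infty$ if there is none. Put $z_i=\min\{Z,8\ln K_{i+1}\}$, and stop at the first \emph{stage} $i$ with $z_i=Z$. Every stage has $K_i\le N$ and $z_i\ge1$. It suffices to give each stage $i$ passes of weight $K_i$ such that
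\begin{equation}\label{eq:stage}
\sum_{j\text{ in stage }i}\min\{\tilde\Lambda(\nu_j),z_i\}\ge64z_i.
\end{equation}
To see this, let $z\in[1,Z]$ and take the first $i$ with $z\le z_i$. Then $K_i\le e^{z/8}$ and $\min\{\tilde\Lambda,z\}\ge(z/z_i)\min\{\tilde\Lambda,z_i\}$, so \eqref{eq:criterion} follows.

Let $B_i=\sum_{j=0}^i\eta_jz_j$ and $B_{-1}=0$. For $0\le y<z_j/8$, we have $\eta(e^y)\ge\eta_j/4$. This follows from the minimality of $K_{j+1}$ and from $\eta(2w)\ge\eta(w)/2$. The $\eta_j$ at least halve at each step, so
\[
B_i=8\int_0^{z_i/8}\sum_{j\le i:\,y<z_j/8}\eta_j\,dy\le64\int_0^{z_i/8}\eta(e^y)dy\le64\,\Phi(z_i/8).
\]
Apply the definition of $\Psi_N$ and \eqref{eq:Ctilde} at $x=\max\{1,z_i/8\}\le z_i$. This gives $B_i\le448\Psi_N\tilde C(z_i)$. With $\bar t=132\cdot448\,\Psi_N$, we conclude that
\begin{equation}\label{eq:supply}
\bar t\,\tilde C(z_i)\ge132B_i.
\end{equation}

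\emph{Step 4: Choice of levels.} Let $u_i=\sup\{u>0:\tilde\Lambda(u)\ge z_i\}$, with $\sup\emptyset=0$, and let $G(u)=\bar t\int_u^\infty\tilde\Lambda(v)dv$. Then $\bar t\,\tilde C(z_i)=\bar tu_iz_i+G(u_i)$. Call stage $i$ of \emph{type I} if $\bar tu_i\ge66\eta_i$, and of \emph{type II} otherwise.

A type I stage receives $64$ passes at level $65\eta_i/\bar t<u_i$, so it satisfies \eqref{eq:stage}. Because the $\eta_i$ decrease geometrically, the type I passes with level at most $u$ take work at most $2\bar tu$.

For a type II stage, \eqref{eq:supply} gives $G(u_i)\ge132B_i-66\eta_iz_i\ge66B_i$. For $j\ge-1$, define $\zeta_j=\min\{u\ge0:G(u)\le66B_j\}\le v_{\max}$. By continuity, $G(\zeta_i)=66B_i$ and $G(\zeta_{i-1})=66B_{i-1}$. Also $\zeta_i\ge u_i$, since $G$ decreases strictly on $[0,u_i]$. Thus, on $\mathcal I_i=(\zeta_i,\zeta_{i-1}]$,
\[
\tilde\Lambda<z_i,\qquad\int_{\mathcal I_i}\tilde\Lambda(u)du=66z_i\eta_i/\bar t.
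\]
Cut $\mathcal I_i$ from the left into pieces of length $\eta_i/\bar t$. For each complete piece, create a pass whose level is its right endpoint. The value of $\tilde\Lambda$ at that endpoint bounds $\tilde\Lambda$ on the next piece, and the first piece contributes at most $z_i\eta_i/\bar t$ to the integral. So the sum in \eqref{eq:stage} is at least $65z_i$. The intervals $\mathcal I_i$ are disjoint, and hence the type II passes with level at most $u$ take work at most $\bar tu$.

Each worker performs the passes in increasing order of level. A pass of level $u$ then ends at a position at most $3\bar tu$, so all live rows are complete at time $3\bar t$. Averaged over the code and the speeds, the failure probability is at most $2e^{-2N^{1/3}}+e^{-3}N^{-4}\le N^{-4}$. Some fixed code does at least as well. Allowing for padding, (ii) holds with $c=9\cdot132\cdot448$.

\subsection*{Proof of (iii)}

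The lower bound follows from (i). For the upper bound, note that $\Psi_N\le(\ln N)/\E[V]$ and that all levels are at most $v_{\max}$. So each list in (ii) takes work at most $cN^{1/8}\ln N\le N$ for large $N$. Append all $L$ rows of weight one to every list, which adds work $N$. Then $\tau\le2N\min_nT_n$ always. Moreover, $\E[(\min_nT_n)^2]\le\E[T_1T_2]=\E[1/V]^2$. By the Cauchy--Schwarz inequality,
\[
\E[\tau]\le c\Psi_N+2N\cdot\E[1/V]\cdot N^{-2}.
\]
Since $\Psi_N\ge1/C(1)>0$, this is at most $2c\Psi_N$ for large $N$.

\end{document}
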